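# Local optimality is undecidable in unconstrained polynomial optimal control

Claude

*Autonomous unpublished manuscript*

**Abstract**

For unconstrained control problems with dynamics $\dot x=u$ and a polynomial running cost, with rational coefficients and at most quadratic in $u$, we determine which sets of initial parameters can make the zero control a local minimizer. They are exactly the effective $F_\sigma$ sets. Every such set occurs for a cost of degree four which is a nonnegative kinetic term plus a potential, and also for a polynomial Mayer problem with a scalar control. Hence, for one fixed problem with a varying integer initial state, no algorithm decides local optimality, even in the limit of mesh refinement. For costs of the same form and degree at most three, with rational data, the question is decidable.

AMS Subject Classification: 49K15, 49M25, 03D35, 93B05.

## 1 INTRODUCTION

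An algorithm for unconstrained optimal control which takes Wolfe steps on successively finer discretizations was proposed by Gómez and Romero [8]. Its stated goal is a local minimum of the continuous problem, while the convergence theory behind it gives stationary points. This leaves a basic question: can any computation, on discrete problems or otherwise, tell whether a stationary control is a local minimizer?

For polynomials in finitely many variables the answer is yes, by Tarski's theorem [19]. The question is co-NP-hard in degree four [15] and tractable in degree three [2], and in a polynomial family the parameters giving a local minimum form a semialgebraic set. For control problems, the conditions of Legendre, Jacobi and Weierstrass were followed by higher order conditions for singular extremals (see [13]), and the search for finer optimality and controllability tests continues (see [1], [4]). The closest obstructions we know are the NP-hardness of controllability [18], [12], and Kawski's example in which variations with a bounded number of switchings are insufficient [11]. Neither excludes a complete test.

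In this paper we prove that no complete test exists, and we find what replaces semialgebraicity. For the dynamics $\dot x=u$ and rational polynomial costs at most quadratic in $u$, the sets of initial parameters for which $u=0$ is locally optimal are exactly the effective $F_\sigma$ sets (Theorem 2). Costs of degree four, convex in $u$, already give all of them. For example, the zero control can be locally optimal exactly when the initial parameter is rational. The extremals in these examples are singular. Among costs of the form "nonnegative kinetic term plus potential" with rational data, four is the first degree at which the question is undecidable (Theorem 3 and Corollary 3).

It follows that, for one fixed problem, every effective list of sufficient conditions misses some minimizers, and every effective list of necessary conditions is passed by some non-minimizers. No algorithm gives verdicts which always become correct as the mesh is refined. In degree six, strong local optimality remains undecidable when the second variation is coercive and the Weierstrass condition holds. We also obtain the undecidability of small-time local controllability for polynomial systems with several inputs. Finally, all effective $F_\sigma$ sets occur for Mayer problems with a scalar control, with no bound claimed on the degree of the terminal cost (Theorem 4).

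The proofs use the negative solution of Hilbert's tenth problem [14]. Detecting integers by periodic functions is an old device (see [16], [7]), and Diophantine equations were applied to discretized quantum control in [6]. The proof of Theorem 4 follows an idea used for graph densities and power sums in [10], [5]. The study of unsolvable local problems goes back to Arnold [3]. What is needed here is a way to count to arbitrarily large integers in an arbitrarily small neighborhood of an extremal, with no constraints on the competing curves, so that no inexact count can lower the cost.

## 2 THEORY OF OPTIMALITY LOCI

The problem under study is

$$\min J(u)=\int_0^1L(x(t),u(t))\,dt,\qquad \dot x=u,\qquad x(0)=\hat x(\lambda)=(\lambda,0,\dots,0)\in\mathbb R^n, \tag{1}$$

where $\lambda\in\mathbb R^k$, $k\ge1$, $u\in L_2([0,1],\mathbb R^n)$, and $L$ is a polynomial with rational coefficients, of degree at most two in $u$. Then $J$ is a continuous polynomial on $L_2$. Adding the running cost as a state gives the Mayer form used in [8]. We write $J_T$ for the integral over $[0,T]$ and $|\cdot|$ for the Euclidean norm.

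**Definition 1** *The optimality locus of $L$ is the set of $\lambda\in\mathbb R^k$ for which $u=0$ is a local minimizer of (1) in the $L_2$ norm. We call $L$ natural if $L=u^TK(x)u+W(x)$, with $K(x)$ symmetric and positive semidefinite for every $x$.*

**Definition 2** *A set $S\subset\mathbb R^k$ is an effective $F_\sigma$ set if $S=\bigcup_{m\ge1}F_m$ and there is an algorithm listing pairs $(m,B)$, with $B$ an open ball of rational center and radius, such that $\mathbb R^k\setminus F_m$ is the union of the balls listed with index $m$.*

**Theorem 1** *(Davis, Putnam, Robinson, Matiyasevich): For every recursively enumerable set $E$ of integer vectors of a given length, there is an integer polynomial $D$ such that $v\in E$ if and only if $D(v,v')=0$ for some integer vector $v'$.*

A proof is given in [14]. We will also use Tarski's decision method and quantifier elimination for the real field [19].

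**Lemma 1** *Every optimality locus is an effective $F_\sigma$ set.*

Proof. Let $F_m$ be the set of $\lambda$ such that $J(u)\ge J(0)$ whenever $\|u\|_{L_2}<1/m$. The locus is $\bigcup F_m$. By density, $\lambda\notin F_m$ exactly when $J(u)<J(0)$ for some step control of norm less than $1/m$ with rational values and breakpoints. For each such control, $J(u)-J(0)$ is a computable rational polynomial in $\lambda$. Using Tarski's method, list the rational balls on which one of these polynomials is negative. □

For the converse we first describe $S$ by integer points.

**Lemma 2** *For every effective $F_\sigma$ set $S\subset\mathbb R^k$ there is an integer polynomial $p(\lambda,\ell)$, $\ell=(\ell_1,\dots,\ell_s)$, such that:*

*a) if $\lambda\in S$, there is $m_0\ge1$ with $|p(\lambda,\ell)|\ge1$ for all $\ell\in\mathbb Z^s$ with $|\ell_1|\ge m_0$;*

*b) if $\lambda\notin S$, then for every integer $m\ge1$ there is $\ell\in\mathbb Z^s$ with $\ell_1=m$ and $|p(\lambda,\ell)|\le1/4$.*

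Proof. Let $E$ be the set of triples $(m,q,c)$, with integers $m,q\ge1$ and $c\in\mathbb Z^k$, such that for every $j\le m$ the open ball $B(c/q,1/q)$ lies in a ball listed with index $j$. This set is recursively enumerable. Take $D$ from Theorem 1 and put

$$\ell=(m,q,c,v'),\qquad p(\lambda,\ell)=D(m,q,c,v')^2+|q\lambda-c|^2 .$$

Suppose $\lambda\in F_{m_0}$, $|m|\ge m_0$ and $p<1$. Then $D=0$, so $(m,q,c)\in E$, and $\lambda\in B(c/q,1/q)\subset\mathbb R^k\setminus F_{m_0}$. This contradiction proves a).

If $\lambda\notin S$, it lies in a listed ball of each index $j\le m$. Dirichlet's approximation theorem gives pairs $(q,c)$ with $q$ arbitrarily large and $|q\lambda-c|\le1/2$. For large $q$ we have $(m,q,c)\in E$, and b) follows. □

The next lemma is the counting mechanism. If the three expressions in (2) vanish, the radius $r$ can change only while $a=w=0$, and $a/r$ records the angle through which $r+w$ has turned. The lemma shows that this remains approximately true when the expressions are small.

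**Lemma 3** *Let $r,a$ be real and $w$ complex absolutely continuous functions on $[0,t]$, with $r(0)=0$, $|r|\le1$, $|w|\le1$ and $R=|r(t)|>0$. Suppose each of*

$$a\dot r,\qquad w\dot r,\qquad \gamma=r\dot w-i(r+w)\dot a \tag{2}$$

*has $L_1$ norm at most $\varepsilon$. Then there is $t_1\in[0,t]$ such that $|a(t_1)|\le4\varepsilon/R$ and, throughout $[t_1,t]$,*

$$|r|\ge R/2,\qquad \left|(r+w)e^{-ia/r}-r\right|\le20\,\varepsilon/R^2. \tag{3}$$

Proof. Let $t_0$ be the last time before $t$ at which $|r|=R/2$. On $[t_0,t]$ we have $|r|\ge R/2$, $\int|\dot r|\ge R/2$ and $\int(|a|+|w|)|\dot r|\le2\varepsilon$. So $|a|+|w|\le4\varepsilon/R$ at some $t_1\in[t_0,t]$.

Put $F=(r+w)e^{-ia/r}-r$. Since $|e^{-ia/r}-1|\le|a|/|r|$, we have $|F(t_1)|\le4\varepsilon/R$. Moreover,

$$\dot F=e^{-ia/r}\,\frac{\gamma}{r}+(e^{-ia/r}-1)\dot r+ie^{-ia/r}(r+w)\frac{a\dot r}{r^2}.$$

Hence $|\dot F|\le(|\gamma|+3|a\dot r|)/r^2$, and the integral of $|\dot F|$ over $[t_1,t]$ is at most $16\varepsilon/R^2$. □

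We now attach a cost to an integer polynomial $p(\lambda,\ell)$. Fix an integer $d\ge2$ which is at least the degree of $p$ in $\ell$. Put $M=2d+1$, and choose a rational $\kappa$ with

$$3\le\kappa(2\pi)^d\le7/2 .$$

The primary state variables are

$$\xi=(\theta,\rho,r,a,w)\in\mathbb R^k\times\mathbb R\times\mathbb R\times\mathbb R^{s+1}\times\mathbb C^{s+1},$$

where $a$ and $w$ are indexed by $0,\dots,s$, and a complex quantity counts as two real ones. Let $P(\theta,a)=a_0^d\,p(\theta,a_1/a_0,\dots,a_s/a_0)$, and

$$h(\xi)=\Big(|a|^{2d}w,\ \ r^{M-1}(a_0-6r),\ \ r^{M-1}(\rho a_1-a_0),\ \ \kappa\,r^{M-d}P(\theta,a)\Big). \tag{4}$$

This is a polynomial map, homogeneous of degree $M$ in $(r,a,w)$.

To lower the degree we evaluate $h$ and $r^M$ step by step. Build each monomial by starting with one of its factors from $(r,a,w)$ and multiplying by one variable at a time, and then take linear combinations. This gives finitely many rational polynomials $g_l(\xi,b_1,\dots,b_{l-1})$ of degree at most two. The equations $b_l=g_l$ have a unique solution $b=B(\xi)$, whose last entries are $(h(\xi),r^M)$. The map $B$ is polynomial and vanishes when $(r,a,w)=0$.

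The full state is $x=(\xi,b)$. We denote by $y$ and $z$ the entries of $b$ corresponding to $h$ and $r^M$.

**Definition 3** *Let $\Omega(x)$ be the matrix such that $\Omega(x)\dot x$ has the entries*

$$\dot\theta;\qquad a_j\dot r,\quad w_j\dot r,\quad r\dot w_j-i(r+w_j)\dot a_j\quad(0\le j\le s);\qquad \frac{d}{dt}(b_l-g_l)\quad\text{for all }l.$$

*The cost attached to $p$ is*

$$L_p(x,u)=|\Omega(x)u|^2+W(x),\qquad W(x)=z^2\left(|y|^2-z^2\right). \tag{5}$$

The entries of $\Omega$ are affine in $x$, so $L_p$ is natural and of degree four. For every $\lambda$ the control $u=0$ is stationary, with $J(0)=0$ and a nonnegative second variation.

**Lemma 4** *Let $L=L_p$. For every $\lambda$ there is $\delta_0>0$ with the following property. Suppose $0<\delta\le\delta_0$, $0<T\le1$, $|x-\hat x(\lambda)|\le\delta$ on $[0,T]$, and $J_T(u)<0$. Then there is $\ell\in\mathbb Z^s$ with*

$$|p(\lambda,\ell)|<1,\qquad |\ell_1|\ge\frac1{4\delta}.$$

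*If $u$ is a step function with $N$ pieces, then also $N\ge|\ell_1|$.*

Proof. All constants depend only on $L_p$ and $\lambda$. We start with $\delta_0=1/8$ and decrease it finitely many times. Put $\varepsilon=\int_0^T|\Omega(x)u|\,dt$.

The functions $\theta-\lambda$ and $b_l-g_l$ vanish at time $0$, so they are bounded by $\varepsilon$. The $g_l$ are Lipschitz on bounded sets, and induction on $l$ gives $C_0\ge1$ with

$$|y-h(\xi)|\le C_0\varepsilon,\qquad |z-r^M|\le C_0\varepsilon\qquad\text{on }[0,T]. \tag{6}$$

By Schwarz's inequality the kinetic part of $J_T$ is at least $\varepsilon^2$. Hence $W(x(t))<-\varepsilon^2$ at some time $t$, at which we now evaluate all variables. We have $|y|<|z|$ and $\varepsilon<z^2\le\delta|z|$. If $\delta_0\le1/(3C_0)$, then $|z|>3C_0\varepsilon$. With $R=|r|$, (6) gives $R^M>2C_0\varepsilon$ and $|h|\le R^M+2C_0\varepsilon$. Therefore

$$R>0,\qquad\varepsilon\le R^M,\qquad|h|\le2R^M. \tag{7}$$

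Put $\nu=a/(2\pi r)$. The four components of (4) give

$$\frac{|w|}{R}\,(2\pi|\nu|)^{2d}\le2,\qquad\frac2\pi\le\nu_0\le\frac4\pi,\qquad|\rho\nu_1-\nu_0|\le\frac1\pi,\qquad|P(\theta,\nu)|\le\frac23. \tag{8}$$

In particular $|\rho\nu_1|\ge1/\pi$. Since $|\rho|\le\delta$ and $|a|\le1$,

$$1\le\frac1{\pi\delta}\le|\nu_1|\le|\nu|\le\frac1R. \tag{9}$$

Let $\ell_j$ be an integer nearest to $\nu_j$, and $\ell=(\ell_1,\dots,\ell_s)$. Then $\ell_0=1$ and $|\ell_1|\ge\frac1{\pi\delta}-\frac12\ge\frac1{4\delta}$.

Apply Lemma 3 to $(r,a_j,w_j)$. Since $|e^{-2\pi i\nu_j}-1|\ge4|\nu_j-\ell_j|$, it gives, together with (7)–(9),

$$|\nu_j-\ell_j|\le\frac{|w_j|}{4R}+\frac{5\varepsilon}{R^3}\le|\nu|^{-2d}+5R^{2d-2}\le6|\nu|^{2-2d}.$$

Now $P$ is homogeneous of degree $d$ in its second argument, $P(\lambda,(1,\ell))=p(\lambda,\ell)$, and $|\theta-\lambda|\le\varepsilon\le|\nu|^{-M}$. As $d\ge2$,

$$|P(\theta,\nu)-p(\lambda,\ell)|\le C\left(|\nu|^{d-1}|\nu|^{2-2d}+|\nu|^{d-M}\right)\le\frac{2C}{|\nu|}\le2\pi C\delta .$$

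For small $\delta_0$ this is less than $1/3$, and (8) gives $|p(\lambda,\ell)|<1$.

For the last assertion, take the interval $[t_1,t]$ given by Lemma 3 for $j=1$. We have $\varepsilon/R^2\le R^3$ and $R\le\delta$. So, for small $\delta_0$, we have $|a_1/r|\le1$ at $t_1$, and on the whole interval

$$r+w_1=re^{ia_1/r}(1+G),\qquad|G|\le1/2,$$

with $r$ of constant sign. Thus $r+w_1$ avoids $0$. Since $|\ell_1|\ge2$, its argument changes by at least

$$2\pi|\ell_1|-\pi-1-\pi/3\ \ge\ \pi|\ell_1|$$

in absolute value. For a step control this curve is a polygon with at most $N$ sides, and along each side the argument changes by less than $\pi$. □

**Lemma 5** *Let $L=L_p$, $0<T\le1$, and let $l\ge1$ be an integer. Suppose $\ell\in\mathbb Z^s$, $\ell_1=m\ge1$ and $|p(\lambda,\ell)|\le1/4$. Then there is a $C^\infty$ curve $x$, equal to $\hat x(\lambda)$ outside a compact subset of $(0,T)$, with*

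$$J(\dot x)=J_T(\dot x)<0,\qquad\|x-\hat x(\lambda)\|_{C^l}\le C(T,l)/m,$$

*where $C(T,l)$ depends only on $T$ and $l$.*

Proof. Fix a smooth function $\chi$, depending only on $T$, with compact support in $(0,T)$ and equal to $1$ on $I=[T/3,2T/3]$. Let $\chi_1,\zeta$ be smooth functions with values in $[0,1]$ and support in the interior of $I$, with $\chi_1=1$ near the support of $\zeta$. With $\ell_0=1$ and $\sigma>0$, put

$$\theta=\lambda,\quad\rho=\frac\chi m,\quad r=\sigma\chi_1,\quad a_j=2\pi\sigma\ell_j\zeta,\quad w_j=\sigma(e^{2\pi i\ell_j\zeta}-1),\quad b=B(\xi).$$

Near the support of $\zeta$ we have $\dot r=0$ and $r\dot w_j=i(r+w_j)\dot a_j$. Off this support, $a$ and $w$ vanish locally. So $\Omega(x)\dot x=0$ everywhere.

Outside $I$ we have $z=0$, hence $W=0$. On $I$, homogeneity gives $W=\sigma^{4M}\Phi(\chi_1,\zeta)$. Here $\Phi$ is a continuous function on $[0,1]^2$ which depends neither on $\sigma$ nor on the choice of $\chi_1,\zeta$, and

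$$\Phi(1,1)=(2\pi-6)^2+\kappa^2(2\pi)^{2d}p(\lambda,\ell)^2-1\le0.09+\frac{49}{64}-1<0.$$

Choose $\zeta$ equal to $1$ on all of $I$ except a set of sufficiently small measure. Then the cost is negative for every $\sigma>0$. Finally let $\sigma\to0$. The components $r,a,w,b$ tend to zero in $C^l$, and $\|\rho\|_{C^l}=\|\chi\|_{C^l}/m$. □

**Theorem 2** *A subset of $\mathbb R^k$ is the optimality locus of a problem (1) if and only if it is an effective $F_\sigma$ set. For every such set $S$ there are a dimension $n$ and a natural cost $L$ of degree four with integer coefficients such that $u=0$ is always stationary, $J(0)=0$, and:*

*i) if $\lambda\in S$, there is $\delta>0$ such that $J_T\ge0$ for all $T\in(0,1]$ and all trajectories with $|x-\hat x(\lambda)|\le\delta$ on $[0,T]$;*

*ii) if $\lambda\notin S$, then for all $T\in(0,1]$ and $l\ge1$ there are smooth trajectories of negative cost, equal to $\hat x(\lambda)$ outside a compact subset of $(0,T)$ and arbitrarily close to $\hat x(\lambda)$ in $C^l$.*

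Proof. Necessity is Lemma 1. Given $S$, take $p$ from Lemma 2, and multiply $L_p$ by a positive integer to clear denominators. For $\lambda\in S$, put $\delta=\min\{\delta_0,1/(4m_0)\}$. By Lemma 4, a negative cost would contradict Lemma 2a), so i) holds. Lemmas 2b) and 5, with $m\to\infty$, give ii). Since $\sup|x-\hat x(\lambda)|\le\|u\|_{L_2}$, the locus is $S$. □

**Remark 1** *By i) and ii), the locus of this cost is the same for weak, $L_2$ and strong local minima. It is also unchanged if the right endpoint is fixed, or if only sufficiently short arcs are required to be locally optimal.*

**Remark 2** *For $S=\mathbb Q$ one can take $p=\ell_1(\lambda\ell_2-\ell_3)-1$, and Theorem 1 is not needed. If $\lambda$ is rational with denominator $q$, then $|p|\ge1$ for $|\ell_1|\ge2q$. If $\lambda$ is irrational, the numbers $\lambda\ell_2-\ell_3$ are dense. So, for this explicit cost $L_p$, the zero control is a local minimizer exactly when $\lambda$ is rational.*

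One additional real parameter removes the effectivity restriction.

**Corollary 1** *There is one natural integer cost of degree four, with $k=2$, whose locus $S$ has the following property: the sections $\{\lambda_2:(\lambda_1,\lambda_2)\in S\}$ are exactly the $F_\sigma$ subsets of $\mathbb R$.*

Proof. Enumerate effectively the pairs $(m_j,I_j)$, $j\ge1$, formed by a positive integer and a bounded rational open interval. Let $O_j$ be the set of $\lambda_1$ such that the fractional part of $4^{j-1}\lambda_1$ lies in $(1/4,1)$. Let $F_m$ be the complement of $\bigcup_{m_j=m}O_j\times I_j$. Then $S=\bigcup F_m$ is an effective $F_\sigma$ set.

If $\lambda_1=\sum_j2\beta_j4^{-j}$ with $\beta_j\in\{0,1\}$, then $\lambda_1\in O_j$ exactly when $\beta_j=1$. So the sections of the sets $F_m$ can be any prescribed sequence of closed sets. Apply Theorem 2. □

**Theorem 3** *There is an algorithm which, given a natural cost of degree at most three with rational coefficients and a rational initial state, decides whether $u=0$ is a local minimizer.*

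Proof. Translate the initial state to $0$ and discard the constant term. For each $v$, the function $v^TK(x)v$ is affine and nonnegative, so $K$ is constant. The linear part of $W$ must vanish, since otherwise $u=0$ is not stationary. Write $W=x^TAx+W_3(x)$, with $A$ symmetric and $W_3$ a cubic form. Put

$$Q(x)=\int_0^1(\dot x^TK\dot x+x^TAx)\,dt,\qquad H=\frac{\pi^2}4K+A .$$

Wirtinger's inequality gives $Q(x)\ge\int x^THx$, with equality for $x=v\sin(\pi t/2)$. So $H$ must be positive semidefinite.

The set of $\mu$ for which $\mu K+A$ is positive semidefinite is empty, the whole line, or a half-line $[\mu_*,\infty)$ with a computable algebraic endpoint. Since $\pi$ is transcendental, we can decide whether it contains $\pi^2/4$. If it does, it also contains some $\mu<\pi^2/4$. Then $H=(\pi^2/4-\mu)K+(\mu K+A)$ shows that $\ker H$ is the rational subspace $Z=\ker K\cap\ker A$.

We claim that in this case $u=0$ is a local minimizer exactly when $\nabla W_3=0$ on $Z$. This is a decidable condition, analogous to the one in [2].

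If it holds, then $|W_3(x)|\le C|x|\operatorname{dist}(x,Z)^2\le x^THx$ for small $x$, and $J\ge0$ near $0$. Conversely, suppose $v\in Z$ and $\nabla W_3(v)\ne0$. If $W_3(v)\ne0$, one of the curves $\pm\sigma tv$ has negative cost for every $\sigma>0$. Otherwise choose a small vector $b$ with

$$c=Q(tb)+\tfrac14\nabla W_3(v)\cdot b<0.$$

The curve $t(\sigma v+\sigma^2b)$ has cost $c\sigma^4+O(\sigma^5)$, which is negative for small $\sigma$. □

## 3 APPLICATION TO ALGORITHMS AND OPTIMALITY CONDITIONS

### 3.1 Tests Based on Discretization

Problem (1) can be discretized by Euler's scheme, as in [8], or by restricting $J$ to step controls on a uniform mesh. In both cases the discrete cost is a polynomial. So local optimality in each discrete problem is a semialgebraic condition on $\lambda$, decidable for rational $\lambda$. Three questions arise:

a) Does local optimality among step controls, on every mesh, imply local optimality in the continuous problem?

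b) Can some algorithm issue a sequence of verdicts which is always eventually correct?

c) Can a sequence of semialgebraic tests do so, if no computability is required?

All three answers are negative.

**Corollary 2** *For the costs constructed in Theorem 2, for every $\lambda$ and every $N$, the zero control is a local minimizer of $J$ among step controls with at most $N$ pieces and arbitrary breakpoints.*

Proof. Take $\delta=\min\{\delta_0,1/(5N)\}$ in Lemma 4. A negative cost would give $N\ge1/(4\delta)>N$. □

Recall that $A\subset\mathbb N$ is a $\Sigma^0_2$ set if

$$j\in A\iff\exists m\ \forall l\ \ \mathcal R(m,l,j)$$

for a decidable relation $\mathcal R$. It is $\Sigma^0_2$-complete if, in addition, every $\Sigma^0_2$ set is its preimage under some computable map. Complete sets exist, and their complements are not $\Sigma^0_2$. In particular, neither a complete set nor its complement is recursively enumerable (see [17]).

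**Corollary 3** *There is one natural integer cost of degree four, with $k=1$, such that the set of $\lambda\in\mathbb N$ for which $u=0$ is a local minimizer is $\Sigma^0_2$-complete. For this cost, no algorithm produces from each $\lambda\in\mathbb N$ an infinite sequence of verdicts on local optimality which is eventually correct.*

Proof. Take a complete set $A$. List the interval $(j-\frac12,j+\frac12)$ with index $m$ whenever an $l$ is found for which $\mathcal R(m,l,j)$ fails. The resulting effective $F_\sigma$ set meets $\mathbb N$ in $A$, and Theorem 2 applies.

If the algorithm existed, $\lambda\notin A$ would be equivalent to "there is $N_0$ such that every verdict after the $N_0$-th is negative". The complement of $A$ would then be $\Sigma^0_2$. □

**Corollary 4** *There is a natural integer cost of degree four, with $k=1$, such that the indicator function of its locus is not a pointwise limit of indicator functions of semialgebraic sets.*

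Proof. List with index $m$ all intervals with center $c/q$ and radius $1/(mq^2)$, where $c\in\mathbb Z$ and $q\ge1$. The resulting set $S$ consists of the badly approximable numbers. Both $S$ and its complement meet every open interval in an uncountable set.

Given a sequence of semialgebraic sets, remove their countably many boundary points from $\mathbb R$. The remaining space is completely metrizable, and all the indicator functions are continuous on it. By Baire's theorem, a pointwise limit has a point of continuity in that space. The indicator function of $S$ has none. □

**Remark 3** *Two successive limits suffice for every problem (1) with rational $\lambda$. Let $v(m,N)=1$ if $J\ge J(0)$ for all step controls on the mesh of width $2^{-N}$ with norm less than $1/m$, and let $v(m,N)=0$ otherwise. This is computable by Tarski's method. By density, $\lim_m\lim_Nv(m,N)$ is the correct verdict. So the number of limits required, in the spirit of [9], is exactly two.*

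### 3.2 Optimality Conditions and Controllability

An effective list of sufficient conditions, each with a finitely checkable certificate, proves local optimality on a recursively enumerable set of instances. An effective list of necessary conditions, whose violations have such certificates, refutes it on a recursively enumerable set. For the cost of Corollary 3, every correct list of the first kind therefore misses infinitely many minimizers, and every correct list of the second kind misses infinitely many non-minimizers.

For strong minima, the same holds with a nondegenerate second variation.

**Corollary 5** *For every effective $F_\sigma$ set $S$ there is an integer polynomial Lagrangian of degree six, considered on Lipschitz curves starting at $(\hat x(\lambda),0)$, with the following properties. For every $\lambda$ the constant curve is an extremal, has coercive second variation and satisfies the Weierstrass necessary condition. It is a strict strong local minimizer if $\lambda\in S$, and it is not a strong local minimizer if $\lambda\notin S$.*

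Proof. Take $L$ from Theorem 2. Add a coordinate $x_0$ with velocity $u_0$, and put

$$\tilde L=L(x,u)+x_0^2+(1-u_0^2)^2(u_0^2+|u|^2).$$

At the constant curve the linear part vanishes, and the quadratic part is at least $u_0^2+|u|^2$. The Weierstrass excess there equals $\tilde L$ evaluated at the constant state, which is nonnegative.

The two added terms are nonnegative, and their integral vanishes only if $x_0\equiv0$ and $u=0$. So the case $\lambda\in S$ follows from i). If $\lambda\notin S$, take $x$ from ii), and let $x_0$ be a sawtooth with slopes $\pm1$ and sufficiently small amplitude. □

A system is small-time locally controllable at an equilibrium if, for every $T>0$, the equilibrium is interior to the set reachable from it in time at most $T$.

**Corollary 6** *Let $S$ and $L$ be as constructed in Theorem 2. The system*

$$\dot x=v,\qquad\dot v=u,\qquad\dot x_0=L(x,v),\qquad|u|\le1,$$

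*is small-time locally controllable at $(\hat x(\lambda),0,0)$ exactly when $\lambda\notin S$. In particular, this property is undecidable for control-affine systems of degree four with several inputs and integer data.*

Proof. If $\lambda\in S$, then i) gives $x_0\ge0$ for small times.

Let $\lambda\notin S$ and $0<T\le1$. By ii) there is a smooth loop $x^-$, at rest near $0$ and $T$, with $|\ddot x^-|\le1/2$ and negative cost. A small bump in the coordinate $\theta_1$ gives such a loop $x^+$ with positive cost.

For small $\beta\in\mathbb R^{2n}$, let $c_\beta$ be the cubic curve with zero position and velocity at $0$, and with position and velocity $\beta$ at $T$. The curves $(1-\tau)x^-+\tau x^++c_\beta$, $0\le\tau\le1$, are admissible, and they all end with $(x,v)=(\hat x(\lambda),0)+\beta$. By the intermediate value theorem, their costs cover an interval around $0$ which does not depend on the small vector $\beta$. The last assertion follows from Corollary 3. □

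### 3.3 Problems with a Scalar Control

In the Mayer form of [8] one control is enough, and the dynamics can be very simple. Consider

$$\begin{aligned}&\min J(u)=\varphi(\theta(1),x(1),y(1)),\qquad u\in L_2([0,1],\mathbb R),\\&\dot\theta=0,\qquad\dot x_1=u,\qquad\dot x_{j+1}=x_j\ \ (1\le j\le2d),\qquad\dot y_j=x_j^2\ \ (1\le j\le d),\\&\theta(0)=\lambda,\qquad x(0)=0,\qquad y(0)=0.\end{aligned} \tag{10}$$

Here the integers will appear as frequencies. Put $\rho=x_1(1)=\int_0^1u$. For an integer $\omega\ge1$, let $c_\omega$ be the squared norm of the projection of $u$ on the span of $\cos2\pi\omega t$ and $\sin2\pi\omega t$. Define

$$\mu(\omega)=(2\pi\omega)^{-2},\qquad\mathcal M_j=\sum_{\omega\ge1}c_\omega\,\mu(\omega)^j .$$

**Lemma 6** *For $1\le j\le d$, the moment $\mathcal M_j$ equals $y_j(1)$ plus a quadratic form in $x(1)$ with rational coefficients.*

Proof. Let $v_0=u-\rho$, and let $v_j$ be the primitive of $v_{j-1}$ with mean zero. Parseval's identity gives $\mathcal M_j=\|v_j\|_{L_2}^2$. By induction, $x_j-v_j$ is a polynomial in $t$ of degree at most $j$, whose coefficients are rational linear combinations of $x_1(1),\dots,x_{j+1}(1)$. Expand $\|v_j\|^2$ and use $\int_0^1(1-t)^lx_j\,dt=l!\,x_{j+l+1}(1)$ for $l\le j$. □

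**Theorem 4** *For every effective $F_\sigma$ set $S\subset\mathbb R^k$ there are $d$ and an integer polynomial $\varphi$ such that $u=0$ is stationary in (10) for all $\lambda$, and is a local minimizer in $L_2$ exactly when $\lambda\in S$.*

Proof. Take $p$ from Lemma 2. For positive variables $\mu=(\mu_0,\dots,\mu_{3s})$ and $1\le j\le s$, put

$$A_j=\frac{\mu_0}{\mu_{3j-2}},\qquad B_j=\frac{\mu_0}{\mu_{3j-1}},\qquad C_j=\frac{\mu_0}{\mu_{3j}},\qquad\ell_j=A_j+B_j-C_j,$$

$$O=\sum_{j=1}^s\left(\frac{A_j}{B_j}+\frac{A_j}{C_j}+\frac{\ell_j^2}{A_j^2}\right)+\sum_{j=1}^{s-1}\frac{B_j+C_j}{A_{j+1}},$$

$$f(\lambda,\rho,\mu)=(40\mu_0-1)^2+p(\lambda,\ell)^2+(\rho\ell_1-1)^2+O-\frac12 .$$

Suppose that $\mu_l=\mu(\omega_l)$ for distinct positive integers $\omega_l$, and that $f\le0$. Since $(40\mu(\omega)-1)^2>1/2$ for $\omega\ge2$, we have $\omega_0=1$. So $A_j,B_j,C_j$ are the squares of the other frequencies, and

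$$\ell\in\mathbb Z^s,\qquad|p(\lambda,\ell)|<1,\qquad|\rho\ell_1|>1/4. \tag{11}$$

Also $O\le1/2$. Hence $B_j$ and $C_j$ exceed $A_j$, they are less than $A_{j+1}$ when $j<s$, and $|\ell_j|<A_j$. These inequalities fix the order of the frequencies up to exchanging $B_j$ with $C_j$. Such an exchange replaces $\ell_j$ by $2A_j-\ell_j>A_j$. Therefore at most one ordering of a given set of frequencies has $f\le0$.

The function $f$ is a Laurent polynomial in $\mu$. For a large integer $D$, put

$$q(\lambda,\rho,\mu)=(\mu_0\cdots\mu_{3s})^D\prod_{j<l}(\mu_j-\mu_l)^2\prod_\tau f(\lambda,\rho,\tau\mu),$$

where $\tau$ runs over all permutations of the entries of $\mu$. This is a rational polynomial, symmetric in $\mu$ and divisible by every $\mu_l$. Define

$$J(u)=\sum_{\omega_0,\dots,\omega_{3s}\ge1}c_{\omega_0}\cdots c_{\omega_{3s}}\;q\big(\lambda,\rho,\mu(\omega_0),\dots,\mu(\omega_{3s})\big). \tag{12}$$

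The series converges absolutely. Expanding $q$ in monomials expresses $J$ as a rational polynomial in $\lambda,\rho,\mathcal M_1,\dots,\mathcal M_d$, for some $d$. By Lemma 6, a positive multiple of $J$ has the form (10) with an integer polynomial $\varphi$. It vanishes to order at least two at $u=0$.

Let $\lambda\in S$. If $J(u)<0$, some term of (12) is negative. Its frequencies are distinct and one of its factors $f$ is negative, so (11) holds. Lemma 2a) gives $|\ell_1|<m_0$, and hence $\|u\|_{L_2}\ge|\rho|>1/(4m_0)$. Thus $u=0$ is a local minimizer.

Let $\lambda\notin S$ and $m\ge1$, and take $\ell$ from Lemma 2b). Put $\omega_0=1$. For $j=1,\dots,s$ in turn, choose a large $\omega_{3j-2}$ with $\omega_{3j-2}^2-\ell_j$ odd, and set

$$\omega_{3j-1}=\tfrac12\left(\omega_{3j-2}^2-\ell_j-1\right),\qquad\omega_{3j}=\omega_{3j-1}+1.$$

Then $A_j+B_j-C_j=\ell_j$. If the choices grow fast enough, the frequencies are distinct and $O<1/4$. For $\rho=1/m$ we obtain

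$$f<0.001+\tfrac1{16}+\tfrac14-\tfrac12<0.$$

All other orderings have $f>0$, so $q<0$. Now take

$$u(t)=\frac1m+\sigma\sum_{l=0}^{3s}\cos2\pi\omega_lt,\qquad\sigma>0.$$

The only nonzero terms of (12) come from orderings of these frequencies, so $J(u)<0$. With $m$ large and then $\sigma$ small, this control is arbitrarily close to $0$. □

Since their proofs only use the locus, Corollaries 1, 3 and 4 also hold for problems (10), with a polynomial terminal cost in place of the quartic running cost.

### 3.4 Final Remarks

1) In Theorem 2 the matrix $K(\hat x(\lambda))$ is singular and the minimizers are not strict. In Corollary 5 they are strict and the second variation is coercive, but the Lagrangian is not convex in the velocity. We have not estimated the state dimension in the undecidable examples.

2) The results concern recognizing whether a given stationary control is a local minimizer. They do not conflict with convergence theorems to stationary points.

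3) Two cases are not settled here:

a) weak local optimality for general polynomial Lagrangians under the strengthened Legendre condition, when the second variation has a kernel;

b) problem (1) with a one-dimensional state.
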